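# Reasoning in Non-normal Modal Extensions of First-order Fragments with Varying Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalmonte, Mazzullo and Ozaki gave a NExpTime upper bound for satisfiability in $\mathcal{ALC}$ with the non-normal modalities **E**, **M**, **C** or **N**, on neighbourhood models with varying domains. We show that, under this semantics, the same modalities can be added to much stronger base logics without raising their complexity. Boxes may apply to formulas with several free variables, and predicates may be rigid, in the sense that worlds agree on the elements they share. Satisfiability is ExpTime-complete for the guarded fragment of bounded arity, which contains $\mathcal{ALC}$. It is 2ExpTime-complete for the full guarded fragment and for the guarded negation fragment with guarded boxes, and NExpTime-complete for the two-variable fragment with counting. These results follow from one reduction to classical satisfiability, which covers 31 of 39 standard frame classes. For the other eight, the two-variable fragment with rigid predicates is undecidable. We also determine for which classes the bounds survive modal global axioms.

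## 1 Introduction

Modal operators describe what agents know, what they can bring about, and what they ought to do. Relational semantics closes every box under logical consequence and conjunction, which is often unwanted in these readings. Neighbourhood semantics instead lists the propositions that are necessary at each world, so that closure principles can be adopted one at a time [1]. Vardi [2] analysed the complexity of the resulting *non-normal* propositional logics, and Arló-Costa and Pacuit [3] proved completeness results for first-order versions.

Decidability is easily lost when modalities are combined with quantifiers. Under relational semantics, two variables already give undecidability for practically all standard systems [4]. The usual remedy is *monodicity*: a formula under a box may have at most one free variable [5, 6]. Description logics with boxes on concepts and axioms obey this restriction.

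Non-normal modal extensions of $\mathcal{ALC}$ were studied by Dalmonte, Mazzullo and Ozaki [7, 8]. The main theorem of [8] places satisfiability on varying domain models in NExpTime for **E**, **M**, **C** and **N**. With Troquard, they extended this bound to individual names and to 39 frame classes [9]. The ExpTime bounds in these papers concern languages without modalised concepts.

In this paper, we keep the varying domain semantics of [8], replace $\mathcal{ALC}$ by first-order fragments, drop monodicity, and allow rigid predicates. We call a logic *tame* if it is one of the 39 classes other than **MD**, **MND** and the six extensions of **MC**. All four logics of [8] are tame. For every tame logic, satisfiability has the same complexity as in the base fragment (Theorem 6).

| Base fragment | Boxes | Satisfiability |
|---|---|---|
| guarded, bounded arity | on any subformula except a guard | ExpTime-complete |
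| guarded | on any subformula except a guard | 2ExpTime-complete |
| guarded negation | guarded in the same way as negation | 2ExpTime-complete |
| two variables with counting | on any subformula | NExpTime-complete |

The first row lowers the bound of [8] while adding rigid roles, relations of higher arity and modalised relations. Behind the table is a transfer theorem for arbitrary decidable fragments with suitable closure properties (Theorem 3).

The range of logics is optimal: for every logic that is not tame, two variables and rigid predicates give undecidability (Theorem 7). The bounds also hold with modal global axioms, except for the eight tame logics that have **C** but not **T**. For these, global axioms make even $\mathcal{ALC}$ with one rigid role undecidable (Theorem 8).

The main observation is that two statements about different objects can usually be told apart by a world from which one of the objects is missing. It therefore suffices to compare statements about a single tuple. Closure under intersection creates one further requirement, which we meet with one successor structure for each modality.

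Several tools come from earlier work. Surrogate predicates are used as in [5], and our separation conditions generalise those of [2]. Defining neighbourhoods by lower and upper approximations follows [10, 8]. Lemma 5 is a parametrised version of Pratt-Hartmann's argument [11, 12], and the grid encoding in Theorem 7 adapts [4].

## 2 Preliminaries

**Syntax.** Fix $n\ge1$ and let $i$ range over $\{1,\dots,n\}$. Formulas are built from atoms $P(\bar x)$, $x=y$, $\top$, $\bot$ using $\neg,\wedge,\vee$, boxes $\Box_i$, and quantifiers $\exists^{\ge m}x$ with $m\geq 1$ written in binary. There are no constants or function symbols. Some predicates of positive arity may be declared *rigid*. The size of a formula is its length as a string.

The *box-guarded* formulas are the formulas $\xi$ of the grammar

$$\begin{aligned}\psi&::=\text{atom}\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists^{\ge m}x\,\psi\mid\neg\psi\mid g\wedge\xi,\\ \xi&::=\psi\mid\neg\xi\mid\xi\wedge\xi\mid\xi\vee\xi\mid\Box_i\xi,\end{aligned}$$

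where the *guard* $g$ is an atom containing all free variables of $\xi$. Every box-free formula is box-guarded. We consider three languages.

- $\mathit{ML}(\mathsf{GF})$ is the closure of the atoms under Boolean connectives, boxes and guarded quantification $\exists\bar y(g\wedge\xi)$, with $\bar y$ occurring in $g$. Its formulas are box-guarded.
- $\mathit{ML}(\mathsf{GNF})$ is given by the grammar above, with $m=1$ and without the clause $\psi::=\neg\psi$.
- $\mathit{ML}(\mathsf C^2)$ consists of all formulas in the variables $x,y$ over predicates of arity at most two.

Their box-free parts are the guarded fragment, the guarded negation fragment and $\mathsf C^2$. For guarded negation, the usual syntax is recovered in polynomial time by pushing guards through Boolean connectives.

Classical satisfiability is 2ExpTime-complete for the guarded fragment, and ExpTime-complete under any fixed arity bound $k\ge2$ [13]. It is 2ExpTime-complete for guarded negation [14] and NExpTime-complete for $\mathsf C^2$ [11].

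**Semantics.** A *frame* consists of a non-empty set $W$ and functions $\mathcal N_i\colon W\to2^{2^W}$. A *model* $\mathcal M$ assigns to each $w\in W$ a first-order structure with non-empty domain $\Delta_w$. For all worlds $w,v$, the interpretations of each rigid predicate must agree on tuples from $\Delta_w\cap\Delta_v$.

Connectives are classical, and quantifiers at $w$ range over $\Delta_w$. If $\bar d$ lists values for the free variables of $\xi$, its *truth set* is

$$[\![\xi]\!]_{\bar d}=\{v\in W\mid \bar d\subseteq\Delta_v\text{ and }\mathcal M,v\models\xi[\bar d]\}.$$

For $\bar d\subseteq\Delta_w$, we put $\mathcal M,w\models\Box_i\xi[\bar d]$ iff $[\![\xi]\!]_{\bar d}\in\mathcal N_i(w)$.

The standard translation sends a concept to a formula with exactly one free variable. It embeds the language of [8], with the semantics defined there, into $\mathit{ML}(\mathsf{GF})$ with arity two.

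As in [9], we consider the following conditions on all $\mathcal N=\mathcal N_i(w)$.

- **M**: $\mathcal N$ is closed under supersets.
- **C**: $\mathcal N$ is closed under binary intersections.
- **N**: $W\in\mathcal N$.
- **P**: $\emptyset\notin\mathcal N$.
- **Q**: $W\notin\mathcal N$.
- **T**: every member of $\mathcal N$ contains $w$.
- **D**: $\alpha\in\mathcal N$ implies $W\setminus\alpha\notin\mathcal N$.

A *logic* $L$ is a set of these conditions in which **Q** occurs with neither **M** nor **N**. The empty set is **E**. Up to equivalence there are 39 logics [9]. The *default* choice, $\mathcal N=\{W\}$ if $\mathbf N\in L$ and $\mathcal N=\emptyset$ otherwise, always satisfies $L$.

A logic is *tame* unless $\mathbf M,\mathbf C\in L$, or $\mathbf M,\mathbf D\in L$ and $\mathbf T\notin L$.

An *input* is a pair $(\varphi,\gamma)$ of sentences. It is *$L$-satisfiable* if some model on a frame satisfying $L$ makes $\varphi$ true at some world and $\gamma$ true at every world. The input is *permitted* if $\gamma$ is box-free, or $\mathbf C\notin L$, or $\mathbf T\in L$. Ordinary satisfiability is the case $\gamma=\top$, which is always permitted.

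Inputs from $\mathit{ML}(\mathsf C^2)$ can be made box-guarded. Add $\forall x\forall y\,O(x,y)$ to $\gamma$, with $O$ fresh. Then replace each boxed subformula $\beta$ by $g\wedge\beta$, where $g$ is whichever of $\top$, $x=x$, $y=y$, $O(x,y)$ has the same free variables as $\beta$.

## 3 Certificates for Non-normal Modal Logics

In this section, we reduce $L$-satisfiability to classical satisfiability. Fix a tame logic $L$ and a permitted box-guarded input $(\varphi,\gamma)$. Since **T** implies **D**, we delete **D** from $L$ if $\mathbf T\in L$. Thus $\mathbf M\in L$ implies $\mathbf C,\mathbf D\notin L$.

Let $k\ge2$ bound the arities in the input. By the grammar, it also bounds the number of free variables of each boxed subformula. Let $B$ consist of the boxed subformulas of the input and all $\Box_i\top$, $\Box_i\bot$. We call $\xi$ a *body* if some $\Box_i\xi$ belongs to $B$.

Introduce a unary predicate $E$ for existence and a $k$-ary predicate $G$ for the tuples we keep track of. For a tuple $\bar z$, let $E(\bar z)$ be the conjunction of the $E(z_j)$, and let $G(\bar z)$ pad $\bar z$ by repeating its last entry. Both mean $\top$ if $\bar z$ is empty. Introduce also predicates $R_\beta$ for $\beta\in B$ and $S_\xi$ for bodies $\xi$, whose arguments are the free variables of the indexing formula.

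Obtain $\xi^\flat$ from $\xi$ by replacing each maximal boxed subformula $\beta$ by its $R_\beta$-atom and relativising the remaining quantifiers to $E$. The *skeleton* of the input consists of $\varphi^\flat$, $\gamma^\flat$ and, for each body $\xi$, the sentence

$$\mathrm{def}_\xi=\forall\bar z\,\big(G(\bar z)\to(S_\xi(\bar z)\leftrightarrow E(\bar z)\wedge\xi^\flat)\big).$$

For $\Box_i\xi\in B$, write $\mathrm{pos}_{i,\xi}(\bar z)$ for $G(\bar z)\wedge E(\bar z)\wedge R_{\Box_i\xi}(\bar z)$. Define $\mathrm{neg}_{i,\xi}$ in the same way, with the last conjunct negated.

We next define a prefix-closed set $U$ of words. Put $B_\varepsilon=B$. If $\mathbf C\notin L$ or $\mathbf T\in L$, let $U=\{\varepsilon\}$. Otherwise, start from $\varepsilon$ and, whenever $u\in U$ and $B_u$ contains a formula $\Box_i\xi$, add $ui$ to $U$. Let $B_{ui}$ consist of the maximal boxed subformulas of all such $\xi$.

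A word in $U$ of length at least two is read along a chain of immediately nested boxes in $\varphi$. The chain is determined by its two ends, so $|U|\le1+n+|\varphi|^2$.

For each $u\in U$, take a copy of every non-rigid predicate, including the new ones, marked by a superscript $u$. Rigid predicates are shared by all copies. Let $\theta$ be the conjunction of the universal closures of all $u$-copies of

- **(B1)** $\gamma^\flat$, $\exists x\,E(x)$ and all $\mathrm{def}_\xi$;
- **(B2)** $E(x)\to G(x)$; $P(\bar x)\wedge E(\bar x)\to G(\bar x)$ for each predicate $P$ of the input; and $G(\bar x)\to G(\bar x')$ whenever $\bar x'$ arises from $\bar x=x_1\dots x_k$ by swapping two entries or overwriting one with another;
- **(B3)** $R_{\Box_i\top}$ if $\mathbf N\in L$; $\neg R_{\Box_i\top}$ if $\mathbf Q\in L$; $\neg R_{\Box_i\bot}$ if $\mathbf P\in L$; and $\mathrm{pos}_{i,\xi}(\bar z)\to S_\xi(\bar z)$ if $\mathbf T\in L$;

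together with the universal closures, for $ui\in U$ and $\Box_i\xi\in B$, of

- **(B4)** $G^u(\bar x)\to G^{ui}(\bar x)$ and $\neg R^u_{\Box_i\bot}\wedge\mathrm{pos}^u_{i,\xi}(\bar z)\to S^{ui}_\xi(\bar z)$.

A *block* is a model of $\theta$. A tuple or set of its elements is *visible at $u$* if all its members occur in one tuple of $G^u$. By (B2), a tuple $\bar d$ of length at most $k$ is visible iff $G^u(\bar d)$ holds.

An *instance* is an expression $a=\xi[\bar d]$, where $\xi$ is a body and $\bar d$ lists values for its free variables. The entries of $\bar d$ form the set $\mathrm{par}(a)$ of *parameters*. At $u$, the instance is

- *visible* if $\bar d$ is;
- *true* if it is visible and $S^u_\xi(\bar d)$ holds;
- *false* if it is visible and not true, or if $\bar d\not\subseteq E^u$;
- *$i$-positive* or *$i$-negative* if $\Box_i\xi\in B$ and $\mathrm{pos}^u_{i,\xi}(\bar d)$ or $\mathrm{neg}^u_{i,\xi}(\bar d)$ holds, respectively.

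By $\mathrm{def}_\xi$, no instance is both true and false.

An *$i$-packet* is a finite non-empty set $J$ of $i$-positive instances, required to be a singleton unless $\mathbf C\in L$. Its parameters are those of its members, and it is true if all its members are. For an $i$-packet $J$ and an $i$-negative instance $b$, the pair $(J,b)$ is *critical* if $\mathrm{par}(J)\subseteq\mathrm{par}(b)$, or if $J$ is a singleton and $\mathrm{par}(b)\subseteq\mathrm{par}(J)$.

Let $\bar e$ be a tuple of $m$ distinct elements visible at $u$, where $0\le m\le k$. Its *profile at $u$* records $m$ and those atoms in $x_1,\dots,x_m$, over the rigid predicates and the $S_\xi$, whose $u$-copies hold of $\bar e$. A profile of length $m$ *matches* $\bar e$ if its rigid atoms are exactly those that hold of $\bar e$. Reading $e_j$ as $x_j$, a profile makes each instance with parameters in $\bar e$ true or false.

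**Definition 1.** Let $\Theta$ be a set of profiles. A block is *$\Theta$-admissible* if the following hold at every $u\in U$ and for every $i$.

- **(A1)** For every critical pair $(J,b)$ and every enumeration $\bar e$ of its parameters, some profile in $\Theta$ matching $\bar e$ makes $J$ true and $b$ false. If $\mathbf M\notin L$, the profile may instead make $b$ true and some member of $J$ false.
- **(A2)** If $\mathbf D\in L$, then for any two $i$-packets without parameters, some profile in $\Theta$ of length $0$ makes both true or neither true.

The set $\Theta$ is a *certificate* if some $\Theta$-admissible block satisfies the $\varepsilon$-copy of $\varphi^\flat$, and every member of $\Theta$ is the profile at $\varepsilon$ of a tuple in some $\Theta$-admissible block.

Each requirement in (A1) and (A2) depends only on the atomic type of one visible tuple, and $G^u$ is non-empty. Hence admissibility is expressed by a guarded sentence

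$$\mathrm{adm}_\Theta=\bigwedge_{u\in U}\forall x_1\dots x_k\,\big(G^u(\bar x)\to\eta^u_\Theta(\bar x)\big),$$

where $\eta_\Theta$ is the disjunction of the atomic types that violate no requirement.

**Theorem 1 (Soundness).** *If a permitted box-guarded input has a certificate for a tame logic $L$, then it is $L$-satisfiable.*

*Proof.* Choose finitely many blocks witnessing that $\Theta$ is a certificate. By the Löwenheim–Skolem theorem, we may take them countable.

Let $\Omega$ be the countable random structure, that is, the Fraïssé limit of all finite structures, for the rigid predicates of the input. If there are none, $\Omega$ is an infinite set. Every one-element extension of a finite substructure is realised infinitely often in $\Omega$. Consequently, any embedding into $\Omega$ of a finite part of the rigid reduct of a chosen block extends to the whole reduct. The extension can avoid any finite set disjoint from the given image.

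The worlds are the triples $w=(\mathfrak A,u,\pi)$, where $\mathfrak A$ is a chosen block, $u\in U$, and $\pi$ embeds the rigid reduct of $\mathfrak A$ into $\Omega$. Let $W_u$ be the set of worlds with second component $u$. Put $\Delta_w=\pi(E^u)$, and interpret each predicate of the input by the image of its $u$-copy, restricted to $\Delta_w$. Rigid predicates are then restrictions of those of $\Omega$, as required.

We transport the terminology for instances along $\pi$. In particular, an instance with a parameter outside $\Delta_w$ is false at $w$. The extension property of $\Omega$ gives two facts.

- *Realisation.* If $\tau\in\Theta$ matches a tuple $\bar e$ in $\Omega$, then $\bar e$ is visible and has profile $\tau$ at some world of $W_\varepsilon$.
- *Omission.* Given a world and disjoint finite sets $X,Z\subseteq\Omega$, we can change its embedding so that it stays the same on the preimage of $X$ and avoids $Z$. True instances with parameters in $X$ stay true, and instances with a parameter in $Z$ become false. Instances without parameters are unaffected.

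Fix $w\in W_u$ and $i$. If $U=\{\varepsilon\}$, put $V=W$. If $ui\in U$, put $V=W_\varepsilon\cup W_{ui}$. In the remaining case, give $\mathcal N_i(w)$ the default value.

When $V$ is defined and $J$ is a finite non-empty set of instances, let

$$\begin{aligned}\lfloor J\rfloor&=\{v\in V\mid\text{all members of }J\text{ are true at }v\},\\ \lceil J\rceil&=\{v\in V\mid\text{no member of }J\text{ is false at }v\}.\end{aligned}$$

We omit braces around singletons. A set $\alpha\subseteq W$ *fits* $J$ if $\lfloor J\rfloor\subseteq\alpha\cap V\subseteq\lceil J\rceil$. Let $\mathcal N_i(w)$ consist of the sets that fit some $i$-packet at $w$, together with their supersets if $\mathbf M\in L$.

**Claim 1.1.** *Suppose $V$ is defined. If $b$ is $i$-negative at $w$, then no set fitting $b$ belongs to $\mathcal N_i(w)$.*

*Proof of Claim.* Let $J$ be an $i$-packet at $w$. It suffices to find a world in $\lfloor J\rfloor\setminus\lceil b\rceil$ or, when $\mathbf M\notin L$, in $\lfloor b\rfloor\setminus\lceil J\rceil$. For critical pairs, (A1) and realisation provide one.

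Suppose $(J,b)$ is not critical, and pick $d\in\mathrm{par}(J)\setminus\mathrm{par}(b)$. Note that $\lfloor\bot\rfloor=\emptyset$. There are three cases.

1. $\bot$ is $i$-positive at $w$. Then $(\{\bot\},b)$ is critical, so $\mathbf M\notin L$ and $\lfloor b\rfloor\neq\emptyset$. Omitting $d$ gives a world in $\lfloor b\rfloor\setminus\lceil J\rceil$.
2. $\bot$ is $i$-negative and $\mathbf C\notin L$. Then $J$ is a singleton and $(J,\bot)$ is critical, so $\lfloor J\rfloor\ne\emptyset$. As $(J,b)$ is not critical, $b$ has a parameter outside $\mathrm{par}(J)$. Omitting it gives a world in $\lfloor J\rfloor\setminus\lceil b\rceil$.
3. $\bot$ is $i$-negative and $\mathbf C\in L$, so $\mathbf M\notin L$. Let $v=w$ if $\mathbf T\in L$, and $v=(\mathfrak A,ui,\pi)$ otherwise. By (B3) or (B4), $v\in\lfloor J\rfloor$ and $b$ is visible at $v$. If $b$ is false at $v$, we are done. Otherwise $v\in\lfloor b\rfloor$, and we omit $d$ as in Case 1. ∎

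The arguments in Cases 2 and 3 also show:

$$\text{if }\bot\text{ is }i\text{-negative at }w,\text{ then }\lfloor J\rfloor\ne\emptyset\text{ for every }i\text{-packet }J\text{ at }w.\tag{1}$$

**Claim 1.2.** *The frame satisfies $L$.*

*Proof of Claim.* We may assume that $V$ is defined. Condition **M** holds by construction. For **C**, if $\alpha$ fits $J$ and $\alpha'$ fits $J'$, then $\alpha\cap\alpha'$ fits $J\cup J'$. Since $W$ fits $\top$ and $\emptyset$ fits $\bot$, conditions **N**, **P** and **Q** follow from (B3) and Claim 1.1. For **T**, we have $V=W$, and (B3) gives $w\in\lfloor J\rfloor$ for every packet $J$ at $w$.

Suppose $\mathbf D\in L$, so $\mathbf M\notin L$. Given $i$-packets $J,J'$ at $w$, it suffices to find a world of $V$ inside $\lfloor J\rfloor\cap\lfloor J'\rfloor$ or outside $\lceil J\rceil\cup\lceil J'\rceil$. If neither packet has parameters, use (A2) and realisation. If both have parameters, omit all of them.

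Finally, suppose that $J$ has a parameter $d$ and $J'$ has none. If a member of $J'$ is false at some world of $V$, omit $d$ from that world. Otherwise $\lfloor J'\rfloor=V$. Then $\bot$ is $i$-negative at $w$, since (A2) for $\{\bot\}$ and $J'$ would give a world of $V$ outside $\lfloor J'\rfloor$. Now (1) gives a world in $\lfloor J\rfloor\cap\lfloor J'\rfloor$. ∎

Let $\mathcal M$ be the resulting model. Call $\beta\in B$ *correct at $v$* if $\beta$ and $R_\beta$ agree on all tuples from $\Delta_v$ that are visible at $v$.

Suppose that the maximal boxed subformulas of a formula of the input are correct at $v$. Induction on the grammar shows that the formula agrees with its $\flat$-version on visible tuples from $\Delta_v$, and on all tuples from $\Delta_v$ if it is of the sort $\psi$. In the step for $g\wedge\xi$, a tuple satisfying $g$ is visible by (B2). The other steps are immediate. We call this the *guard property*.

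**Claim 1.3.** *If $w\in W_u$ and $\beta\in B_u$, then $\beta$ is correct at $w$.*

*Proof of Claim.* We use induction on modal depth. Let $\beta=\Box_i\xi$, so that $V$ is defined for $w$ and $i$. The maximal boxed subformulas of $\xi$ belong to $B_\varepsilon$, and also to $B_{ui}$ when $U\ne\{\varepsilon\}$. They are therefore correct throughout $V$.

By the guard property and $\mathrm{def}_\xi$, the set $[\![\xi]\!]_{\bar d}$ fits $\xi[\bar d]$. If this instance is $i$-positive at $w$, the set belongs to $\mathcal N_i(w)$ by definition. If it is $i$-negative, the set is excluded by Claim 1.1. ∎

By Claim 1.3 and the guard property, $\varphi$ holds at some world of $W_\varepsilon$. Moreover, $\gamma$ holds everywhere by (B1), because either $W=W_\varepsilon$ or $\gamma$ is box-free. ∎

**Theorem 2 (Completeness).** *If a permitted box-guarded input is $L$-satisfiable for a tame logic $L$, then it has a certificate.*

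*Proof.* Let $\mathcal M$ be a model of the input. For each world $w$, define a structure $\mathfrak A_w$ on $\bigcup_v\Delta_v$ as follows. The predicate $E$ is $\Delta_w$, and $G$ is total. Non-rigid predicates of the input are interpreted as at $w$, and $R_\beta$, $S_\xi$ are the extensions of $\beta$, $\xi$ at $w$. Each rigid predicate is the union of its interpretations in all worlds.

These structures share their rigid reduct and satisfy (B1)–(B3). Also, $\xi[\bar d]$ is true in $\mathfrak A_v$ iff $v\in[\![\xi]\!]_{\bar d}$. Let $\Theta$ be the set of all profiles occurring in them.

For an $i$-packet $J$ in $\mathfrak A_w$, the intersection $\alpha_J$ of the truth sets of its members belongs to $\mathcal N_i(w)$. The truth set $\alpha_b$ of an $i$-negative instance does not. Thus $\alpha_J\ne\alpha_b$, and $\alpha_J\not\subseteq\alpha_b$ if $\mathbf M\in L$. A world witnessing this supplies the profile required by (A1). If $\mathbf D\in L$, then $\alpha_J\ne W\setminus\alpha_{J'}$ for all $i$-packets $J,J'$, which gives (A2). This completes the proof when $U=\{\varepsilon\}$.

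Suppose now that $\mathbf C\in L$ and $\mathbf T\notin L$. Let $\mathrm{Th}$ be the set of first-order sentences true in every $\mathfrak A_w$. It includes (B1)–(B3), the totality of $G$, and $\forall\bar x\,\eta_\Theta$.

**Claim 2.1.** *If $\mathfrak A\models\mathrm{Th}$ and $\bot$ is $i$-negative in $\mathfrak A$, then there is $\mathfrak B\models\mathrm{Th}$ whose rigid reduct extends that of $\mathfrak A$ and in which all $i$-positive instances of $\mathfrak A$ are true.*

*Proof of Claim.* By compactness, it suffices to treat finitely many elements of $\mathfrak A$, their rigid atomic diagram, and finitely many $i$-positive instances over them.

A single first-order sentence says that $\bot$ is $i$-negative and that there are distinct elements with this diagram and these positive instances. Its negation is not in $\mathrm{Th}$, so it holds in some $\mathfrak A_w$. If there are no instances, $\mathfrak A_w$ suffices. Otherwise, the intersection of their truth sets belongs to $\mathcal N_i(w)$, whereas $\emptyset$ does not. For any $v$ in this intersection, $\mathfrak A_v$ meets the finite requirement. ∎

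Given a world $w$, put $\mathfrak B_\varepsilon=\mathfrak A_w$ and proceed along $U$. If $\bot$ is $i$-negative in $\mathfrak B_u$, obtain $\mathfrak B_{ui}$ from Claim 2.1, choosing its new elements fresh. Otherwise put $\mathfrak B_{ui}=\mathfrak B_u$.

On the union of the universes, interpret the $u$-copies as in $\mathfrak B_u$ and the rigid predicates by taking unions. Any two universes intersect in the universe at the longest common prefix of their indices. Hence each rigid reduct is an induced substructure of the union.

Conditions (B1)–(B3) and admissibility at $u$ only concern elements of $\mathfrak B_u$, so they are preserved. Condition (B4) holds by construction. We thus obtain a $\Theta$-admissible block for each $w$, and these blocks witness that $\Theta$ is a certificate. ∎

**Theorem 3 (Transfer).** *Let $L$ be tame and $k\ge2$. Let $\mathsf F$ be a set of box-free sentences with decidable satisfiability. Suppose that $\mathsf F$ is closed under conjunction and injective renaming of predicates, and contains all guarded sentences with at most $k$ variables and arity at most $k$. Then $L$-satisfiability on varying domain models is decidable for permitted box-guarded inputs of arity at most $k$ whose skeleton is contained in $\mathsf F$.*

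*Proof.* There are finitely many sets $\Theta$. Checking that one is a certificate requires finitely many classical satisfiability tests. Each tests a conjunction of renamed skeleton sentences and guarded sentences with at most $k$ variables. Apply Theorems 1 and 2. ∎

## 4 Reasoning in Guarded and Two-variable Fragments

We now derive tight bounds. For the guarded languages, a whole family of blocks can be described by one short sentence.

**Lemma 4.** *Let $L$ be tame. From a permitted $\mathit{ML}(\mathsf{GF})$ or $\mathit{ML}(\mathsf{GNF})$ input of arity at most $k$, where $k\geq 2$, one can compute a box-free sentence of the same language that is satisfiable iff the input has a certificate. The sentence has arity at most $2k+2$, and the computation takes time polynomial in $k$ and the size of the input.*

*Proof.* A unary predicate $\mathit{Bl}$ marks names of blocks. Give every predicate of $\theta$, rigid or not, an additional first argument $t$, and replace equality by a predicate $\mathit{Eq}(t,x,y)$. Guarded axioms state that $\mathit{Eq}(t,x,y)$ implies $x=y$, and that $P(t,\bar x)$ implies $\mathit{Eq}(t,x_j,x_j)$ for each of these predicates $P$ and each $j$. Thus $t$ describes a structure $\mathfrak A_t$ on $\{x\mid\mathit{Eq}(t,x,x)\}$.

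Apply this replacement to $\theta$ and to the $\varepsilon$-copy of $\varphi^\flat$, using $\mathit{Bl}(t)$ in place of a guard $\top$. All guards now contain $t$, so the results stay in the language. Assert the first for all $t$ in $\mathit{Bl}$ and the second for some such $t$.

It remains to express admissibility. The rules below are universally closed, with $t$ restricted to $\mathit{Bl}$. Some have the form $g\wedge\bar y\subseteq\bar x\to\zeta$, where the atom $g$ contains all free variables except $\bar y$, and $\bar y\subseteq\bar x$ says that each $y_l$ equals some $x_j$.

Such a rule can be made guarded with polynomial overhead. Take a fresh predicate whose arguments are the variables of $g$ and $\bar y$. Require it to hold for $\bar y=x_1\dots x_1$ whenever $g$ holds, to be preserved when any $y_l$ is replaced by any $x_j$, and to imply $\zeta$. If $\bar x$ is empty, the rule is needed only for empty $\bar y$.

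For each length of $\bar x$ up to $k$, introduce a predicate $\mathit{Like}$ with the following rules, where $P$ ranges over the rigid predicates:

$$\begin{aligned}\mathit{Like}(t,s,\bar x)&\to\mathit{Bl}(s)\wedge G^\varepsilon(s,\bar x),\\ \mathit{Like}(t,s,\bar x)\wedge\bar y\subseteq\bar x&\to(P(t,\bar y)\leftrightarrow P(s,\bar y)).\end{aligned}$$

Let $*$ be $\wedge$ if $\mathbf M\in L$ and $\leftrightarrow$ otherwise. For $u\in U$, $\Box_i\xi,\Box_i\chi\in B$ and $(\bar p,\bar q)\in\{(\bar x,\bar y),(\bar y,\bar x)\}$, add

$$\bar y\subseteq\bar x\wedge\mathrm{pos}^u_{i,\xi}(t,\bar p)\wedge\mathrm{neg}^u_{i,\chi}(t,\bar q)\to\exists s\,\big(\mathit{Like}(t,s,\bar x)\wedge(S^\varepsilon_\xi(s,\bar p)*\neg S^\varepsilon_\chi(s,\bar q))\big).$$

Here $g$ is $G^u(t,\bar x)$, or $\mathit{Bl}(t)$ if $\bar x$ is empty. These rules express (A1) for singleton packets.

If $\mathbf C\in L$, take a fresh $K$ for each $u$ and $\Box_i\chi\in B$. Add $\mathrm{neg}^u_{i,\chi}(t,\bar x)\to\exists s\,K(t,s,\bar x)$ and, for each $\Box_i\xi\in B$,

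$$\begin{aligned}K(t,s,\bar x)\wedge\bar y\subseteq\bar x\wedge\mathrm{pos}^u_{i,\xi}(t,\bar y)\to{}&\big(\mathit{Like}(t,s,\bar x)\wedge S^\varepsilon_\xi(s,\bar y)\wedge\neg S^\varepsilon_\chi(s,\bar x)\big)\\ {}\vee{}&\exists s'\big(\mathit{Like}(t,s',\bar x)\wedge\neg S^\varepsilon_\xi(s',\bar y)\wedge S^\varepsilon_\chi(s',\bar x)\big).\end{aligned}\tag{2}$$

Consider a packet with parameters in $\bar x$. If one of its members satisfies the second disjunct, then $s'$ supplies the profile for (A1). Otherwise $s$ does.

If $\mathbf D\in L$, take unary predicates $X_1,\dots,X_r$, two for each body without free variables. Through them, an element $c$ encodes two sets $J_c,J'_c$ of such bodies. Add $\mathit{Bl}(t)\to\exists c\,H_0(t,c)$ and, for $j<r$ and both signs,

$$H_j(t,c)\to\exists c'\Big(K'(t,c,c')\wedge H_{j+1}(t,c')\wedge\pm X_{j+1}(c')\wedge\bigwedge_{l\le j}(X_l(c)\leftrightarrow X_l(c'))\Big).$$

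Every pair of sets is then encoded by some $c$ with $H_r(t,c)$. For each $u$ and $i$, add the following rule: if $H_r(t,c)$ holds and $J_c,J'_c$ are $i$-packets at $u$ in $\mathfrak A_t$, then there is $s$ with $K''(c,s)\wedge\mathit{Bl}(s)$ such that both or neither are true at $\varepsilon$ in $\mathfrak A_s$. The conditions on $J_c,J'_c$ are Boolean combinations of unary atoms of polynomial size. This expresses (A2).

Given a model of the resulting sentence, let $\Theta$ consist of the profiles at $\varepsilon$ in the blocks $\mathfrak A_t$. The rules make these blocks $\Theta$-admissible, so $\Theta$ is a certificate.

Conversely, given a certificate, take the blocks and $\Omega$ from the proof of Theorem 1. Use the pairs $t=(\mathfrak A,\pi)$ as names, with $\mathfrak A_t=\pi(\mathfrak A)$, and add an element $c$ for every bit pattern. Let $\mathit{Like}$ be as large as its two rules allow. By realisation, every profile supplied by (A1) or (A2) occurs on the required tuple in some $\mathfrak A_s$. This satisfies the rules for singletons and for **D**.

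For (2), let $J$ be the set of $i$-positive instances over $\bar x$ that fail the second disjunct. If $J$ is empty, choose any $s$. Otherwise apply (A1) to $J$ and $\chi[\bar x]$. By the choice of $J$, the resulting profile makes $J$ true and $\chi[\bar x]$ false. Choose $s$ realising it. Let $K(t,s,\bar x)$ hold only for the chosen $s$. ∎

This reduction uses more than two variables. For $\mathsf C^2$ we instead test blocks separately. As $\mathrm{adm}_\Theta$ can have exponential size, we need to track how the procedure of [11, 12] depends on the universal part of its input.

**Lemma 5.** *Let $\sigma$ be a $\mathsf C^2$ sentence and $\eta(x,y)$ a quantifier-free formula over its predicates. Satisfiability of $\sigma\wedge\forall x\forall y\,\eta$ is decidable in nondeterministic time $2^{\mathrm{poly}(|\sigma|)}\cdot\mathrm{poly}(|\eta|)$.*

*Proof.* Guess the values of nullary predicates. By [11, Lemma 1] and [12, Lemma 1], we can compute in polynomial time a sentence

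$$\forall x\forall y\,(x=y\vee\alpha)\wedge\bigwedge_{h=1}^{p}\forall x\,\exists^{=c_h}y\,(f_h(x,y)\wedge x\ne y),$$

with $\alpha$ quantifier-free and $p,c_h\ge1$, that entails $\sigma$. Every model of $\sigma$ with more than $c=\sum_hc_h$ elements expands to a model of it. Models with at most $c$ elements can be guessed directly. For the others, add $\lceil\log(c^2+1)\rceil+\lceil\log4c\rceil$ unary predicates.

A 1-type is the atomic type of an element, and a 2-type is that of a pair of distinct elements. A 2-type is *allowed* if it and its converse satisfy $\alpha\wedge\eta(x,y)\wedge\eta(x,x)$. It is a *message* if it contains some $f_h(x,y)$. A message is *invertible* if its converse is a message. A 2-type is *silent* if neither it nor its converse is a message.

A *star* is a 1-type with a multiset of allowed messages starting in that type, exactly $c_h$ of which contain $f_h(x,y)$, for each $h$. It has at most $c$ messages. Consider a non-empty countable set of elements labelled with stars, subject to the following conditions.

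1. Each 1-type has no elements, exactly one element (a *king*), or at least $4c$ elements (it is *large*). No element sends more messages to a 1-type than there are other elements of that type.
2. Each element sends at most one invertible message to each 1-type, and none to its own. Each invertible message has as many senders as its converse.
3. Any two large 1-types, possibly equal, are joined by an allowed silent 2-type.
4. Let $a$ be a king of type $\rho$, and let $\rho'\ne\rho$. The number of non-invertible messages from $a$ to $\rho'$ is at most the number of elements of type $\rho'$ sending no message to $\rho$. Equality holds unless an allowed silent 2-type joins $\rho$ and $\rho'$.

A countable model yields such a labelling. Its graph of invertible messages has degree at most $c$, so $c^2+1$ colours distinguish elements at distance one or two. After this colouring, split every 1-type with fewer than $4c$ elements into singletons. Conditions 1, 2 and 4 follow. For 3, two disjoint sets of $4c$ elements have $16c^2$ pairs between them and send at most $8c^2$ messages. One such set has $2c(4c-1)>4c^2$ unordered pairs and sends at most $4c^2$ messages.

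Conversely, given a labelling, assign 2-types in five steps.

- Match the senders of each invertible message with those of its converse. By 2, no pair is used twice.
- Direct each non-invertible message aimed at a king's type to that king. By 1, the pair was not used in the first step. By 4, two kings do not both claim it.
- Direct the non-invertible messages from a king to a large type to distinct elements that send no message to the king. Condition 4 provides enough of them.
- Divide each large type into parts $0,1,2$ of size at least $c$. An element in part $j$ directs its non-invertible messages for a large type to distinct elements in part $j+1\bmod3$, avoiding its partner from the first step. There is room because it sends at most $c$ messages in total.
- Give every remaining pair an allowed silent 2-type. For two large types, use 3. If the pair contains a king, it shows that the inequality in 4 is strict.

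The result is a model.

To find a labelling, guess which 1-types are absent, kings or large, and check 3. The other conditions restrict the usable stars and impose $2^{\mathrm{poly}(|\sigma|)}$ linear equations and weak inequalities on their multiplicities in $\mathbb N\cup\{\infty\}$. Both sides of each constraint have non-negative coefficients bounded by $4c$.

Take a solution. For each infinite side, retain one star of infinite multiplicity that contributes to it, and discard all other stars of infinite multiplicity. Constraints with an infinite side now hold whatever the finite multiplicities are. With slack variables, the other constraints form an integer system of equations.

By [15], a system of $r$ equations with integer coefficients of absolute value at most $m$, if solvable over $\mathbb N$, has a solution with at most $2r\log(4rm)$ non-zero entries. So $2^{\mathrm{poly}(|\sigma|)}$ stars suffice. Guess them, guess which have infinite multiplicity, and solve the remaining integer program in nondeterministic time polynomial in its size. The formula $\eta$ is used only to list the allowed 2-types. ∎

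**Theorem 6.** *Let $L$ be tame. On varying domain neighbourhood models, with or without rigid predicates, $L$-satisfiability of permitted inputs is:*

1. *ExpTime-complete for $\mathit{ML}(\mathsf{GF})$ under any fixed arity bound $k\ge2$;*
2. *2ExpTime-complete for $\mathit{ML}(\mathsf{GF})$ and $\mathit{ML}(\mathsf{GNF})$;*
3. *NExpTime-complete for $\mathit{ML}(\mathsf C^2)$.*

*Proof.* The lower bounds are inherited from the base fragments, since every classical structure gives a one-world model with default neighbourhoods. The upper bounds in 1 and 2 follow from Theorems 1 and 2, Lemma 4, and [13, 14].

For 3, make the input box-guarded and take $k=2$. There are polynomially many atoms over two variables. Hence there are at most exponentially many profiles, atomic types and packets over a pair. Guess $\Theta$ and compute $\mathrm{adm}_\Theta$ in exponential time.

Checking that $\Theta$ is a certificate takes $|\Theta|+1$ applications of Lemma 5, with $\mathrm{adm}_\Theta$ as the universal part. In each, $\sigma$ is the conjunction of $\theta$ with either the $\varepsilon$-copy of $\varphi^\flat$ or a sentence asserting that a given profile occurs at $\varepsilon$. Thus $\sigma$ has polynomial size. ∎

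## 5 Undecidability in the Remaining Cases

We show that neither tameness nor the restriction on global axioms can be removed. Both proofs use one modality. They reduce the undecidable problem of whether a finite set of tile types, with horizontal and vertical matching relations, tiles $\mathbb N^2$ [16].

**Theorem 7.** *If $L$ is not tame, then $L$-satisfiability of $\mathit{ML}(\mathsf C^2)$ sentences with two rigid binary predicates is undecidable on varying domain models, even without counting or global axioms.*

*Proof.* Let $H,V$ be rigid. Let $\mathrm{tile}$ be a box-free two-variable sentence saying that every element has exactly one tile type, an $H$-successor and a $V$-successor, and that $H$ and $V$ respect horizontal and vertical matching. A model of $\mathrm{tile}$ yields a tiling if it satisfies

$$H(a,b)\wedge V(a,c)\wedge H(c,d)\to V(b,d)\quad\text{for all }a,b,c,d.\tag{3}$$

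Indeed, choose an infinite $V$-path and an infinite $H$-path from each of its elements. Then (3) supplies the other vertical edges.

Take a non-rigid unary predicate $A$, and put

$$\kappa=\neg\exists x\,\Big[\exists y\big(V(x,y)\wedge\exists x(H(y,x)\wedge A(x))\big)\wedge\exists y\big(H(x,y)\wedge\exists x(A(x)\wedge\neg V(y,x))\big)\Big].$$

If $a,b,c,d$ violate (3) at some world, then by rigidity no world containing all four satisfies both $\kappa$ and $A(d)$. Define

$$\varphi=\mathrm{tile}\wedge\forall x\forall y\,\Box(x=x\wedge y=y\wedge\kappa)\wedge\mu,$$

where $\mu=\forall x\,\neg\Box\neg A(x)$ if $\mathbf C\in L$, and $\mu=\forall x\forall y\,\Box(x=x\wedge A(y))$ otherwise.

Suppose $\varphi$ holds at $w$, and let $a,b,c,d\in\Delta_w$. As $L$ is not tame, $\mathbf M\in L$.

If $\mathbf C\in L$, the worlds that contain all four elements and satisfy $\kappa$ form a neighbourhood of $w$. By **M** and $\mu$, it is not contained in $[\![\neg A(x)]\!]_d$. So one of these worlds satisfies $A(d)$.

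If $\mathbf C\notin L$, then $\mathbf D\in L$, and **M** and **D** force any two neighbourhoods of $w$ to intersect. Intersect the one given by the second conjunct for $(a,b)$ with the one given by $\mu$ for $(c,d)$. Again some world contains all four elements and satisfies $\kappa$ and $A(d)$. In both cases, (3) holds at $w$.

Conversely, given a tiling, take a world $v_d$ for each $d\in\mathbb N^2$. It carries the tiled grid with $A=\{d\}$, and therefore satisfies $\kappa$. If $\mathbf C\in L$, put $\mathcal N(w)=\{W\}$ everywhere.

Otherwise $L\subseteq\{\mathbf M,\mathbf N,\mathbf D,\mathbf P\}$. Add a world $v_*$ carrying the same grid with $A=\mathbb N^2$. Let every $\mathcal N(w)$ consist of the supersets of $W\setminus\{v_*\}$ and the supersets of the sets $\{v_d,v_*\}$. These sets pairwise intersect, so $L$ holds. In both models, $\varphi$ is true. ∎

**Theorem 8.** *If $\mathbf C\in L$ and $\mathbf M,\mathbf T\notin L$, then $L$-satisfiability with modal global axioms is undecidable on varying domain models, already for modal $\mathcal{ALC}$ with one rigid role.*

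*Proof.* Let $H$ be rigid, and take concept names $Y$ and $P_t$, for each tile type $t$. The global axiom $\gamma$ says that the $P_t$ partition the domain, and also contains

$$\neg\Box\,\mathsf{false},\qquad\top\sqsubseteq\exists H.\top,\qquad P_t\sqsubseteq\forall H.\bigsqcup_{t'\text{ right of }t}P_{t'},\qquad P_t\sqsubseteq\Box\Big(Y\sqcap\bigsqcup_{t'\text{ above }t}P_{t'}\Big).$$

Here $\mathsf{false}$ is a false sentence, and the disjunctions range over matching tile types.

Suppose $\gamma$ holds everywhere, and take a finite $H$-path at a world $w$. The last inclusion gives a neighbourhood of $w$ for each element of the path. Their intersection is a neighbourhood by **C**, and is therefore non-empty. Any world in it contains the same path, by rigidity, and labels it with a vertically matching row. Iterating gives tilings of arbitrarily large squares, and hence of $\mathbb N^2$ by König's lemma.

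Conversely, given a tiling, let $W=\mathbb N$. World $j$ has domain $\mathbb N$, interprets $H$ as successor, and carries row $j$. Let $Y$ be empty at world $0$ and total elsewhere. Put

$$\mathcal N(j)=\{\alpha\mid j+1\in\alpha,\ 0\notin\alpha\},$$

and add $W$ if $\mathbf N\in L$. This frame satisfies $L$, and $\gamma$ holds at every world. ∎

## 6 Discussion and Future Work

We have shown that, on varying domain neighbourhood models, tame modalities preserve the complexity of the guarded fragment, the guarded negation fragment with guarded boxes, and $\mathsf C^2$. For $\mathit{ML}(\mathsf C^2)$ with rigid predicates, Theorems 6–8 classify all 39 logics. Satisfiability is NExpTime-complete for 31 of them and undecidable for the rest. With modal global axioms, it is NExpTime-complete for 23 and undecidable for the rest.

The upper bounds rely on a feature of the semantics of [8]: a world that lacks an object lies outside every truth set concerning that object. They also rely on rigidity constraining only shared elements. We make no claim about constant domains, or about rigid names whose bearers must exist in every world.

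Two questions are left by our arguments. Theorem 7 uses unguarded formulas, so it does not determine the complexity of the guarded languages for the eight logics that are not tame. Also, Claim 2.1 depends on compactness. Extending the results for **C** to fixpoint languages or to finite domains would need a replacement for that step.
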